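```latex
\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Random Overlap Structures:\\ The Finite-Valued Case and a Converse\\ to Stochastic Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
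\maketitle

\begin{abstract}
Arguin and Chatterjee proved that, wherever the free energy of a Gaussian spin glass is differentiable, the limits of its Gibbs measures are stochastically stable Random Overlap Structures (ROSt's). We sharpen this theorem in two ways. First, we characterize the stochastically stable ROSt's whose overlaps take finitely many values, using the linear cavity field only. Such a ROSt need not be ultrametric. We show that its states are, up to a common translation, finite nonnegative combinations of a canonical orthonormal family. Its law is invariant under suitably normalized independent increments along this family, Gaussian or not. Second, with no finiteness assumption, we determine the set of limits: a ROSt is a limit of some Gaussian spin glass at a point of differentiability if and only if it is stochastically stable and satisfies the Ghirlanda--Guerra identities for the first power of the overlap.
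\end{abstract}

\section{Introduction}

We study what can be said about the Gibbs measure of a spin glass when all that is known about the Hamiltonian is that it is Gaussian. As in \cite{AC}, a {\it Gaussian spin glass} is a sequence of centered Gaussian processes $H_N$ on $\{-1,+1\}^N$ with
$$
E\,H_N(\sigma)H_N(\sigma')=N\,r_N(\sigma,\sigma'),
$$
where $r_N$ is any positive semi-definite kernel equal to $1$ on the diagonal. The Sherrington--Kirkpatrick and Edwards--Anderson models are of this form. Put
$$
Z_N(\beta)=\sum_\sigma e^{\beta H_N(\sigma)},\qquad
\G_{\beta,N}(\sigma)=\frac{e^{\beta H_N(\sigma)}}{Z_N(\beta)},\qquad
f(\beta)=\lim_{N\to\infty}\frac1N E\log Z_N(\beta).
$$
Call $\beta>0$ a {\it point of differentiability} if the limit $f$ exists near $\beta$ and is differentiable at $\beta$. Let $Q^{\beta,N}=\{r_N(\sigma^i,\sigma^j)\}$ be the overlap matrix of independent samples from $\G_{\beta,N}$. The main theorem of Arguin and Chatterjee \cite[Corollary 1.11]{AC}, which builds on \cite{AiCo,CG}, says that at a point of differentiability every limit point of $(Q^{\beta,N})$ is {\it stochastically stable}. That is, its law does not change when the states are reweighted by an independent Gaussian field whose covariance is the overlap. They pose the problem of characterizing the structures with this property.

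The known descriptions of limiting Gibbs measures use more than this one field. Arguin and Aizenman \cite{AA}, extending \cite{RA}, obtained Ruelle Probability Cascades when the overlap takes finitely many values and stability holds for infinitely many powers of the overlap. Panchenko derived ultrametricity from the Ghirlanda--Guerra identities for all powers, first for finitely many values \cite{P-conn} and then in general \cite{P-ultra}. Aronow and Lopatto \cite{AL} recently identified the limit for unperturbed mixed even $p$-spin models, using the spin structure of those models. No such conclusion holds for a general kernel $r_N$, since two uncoupled random energy models give a stable structure that is not ultrametric \cite[Section 4]{AC}.

Our first result, Theorem \ref{thm:structure}, describes what takes the place of the cascade when there is one field and the overlap takes finitely many values. In a cascade, a state is a sum of orthogonal vectors attached to the edges of a tree. We show that the tree may be lost but the orthogonal vectors remain. Each carries an exponent, as a level of a cascade does, and satisfies its own Ghirlanda--Guerra identity. The Gaussian increments along these vectors can be replaced by increments with very general laws. For finite-valued limits, this upgrades the invariance proved in \cite{AC} from one family of Gaussian mappings to an infinite-dimensional family of mappings.

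Our second result, Theorem \ref{thm:limits}, needs no finiteness. It turns the theorem of \cite{AC} into a necessary and sufficient condition. We do not prove a structure theorem for overlaps with infinitely many values; that case of the characterization problem is left open.

The statements are in Sections \ref{sec:rost} and \ref{sec:spin}. Section \ref{sec:past} studies the past of a stable structure, and Section \ref{sec:structure} deduces Theorem \ref{thm:structure} from it. Section \ref{sec:real} proves Theorem \ref{thm:limits} and ends with examples.

\subsection{Stochastically Stable ROSt's with Finitely Many Overlaps}
\label{sec:rost}

Let $\B$ be the unit ball of an infinite-dimensional separable Hilbert space, and $\M(\B)$ the set of probability measures on $\B$. A {\it ROSt} is a random positive semi-definite matrix $\{q_{ij}\}_{i,j\in\N}$ with unit diagonal whose law $\prob$ is invariant under finite permutations of the indices. Convergence of ROSt's means convergence of finite-dimensional distributions. By the Dovbysh--Sudakov theorem \cite{DS,P-DS}, there is a random $\mu\in\M(\B)$, the {\it sampling measure}, such that $(q_{ij})_{i\ne j}$ has the law of $(v^i\cdot v^j)_{i\neq j}$, where the {\it replicas} $v^i$ are independent samples from $\mu$. The law of $\mu$ is unique up to isometry. Below, $F$ always denotes a continuous function of $(v^i\cdot v^j)_{i<j\le s}$ for some $s$, and $\prob(F)=\E\mu^{\otimes s}(F)$.

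A {\it cavity field} is a centered Gaussian process $l$, independent of $\mu$, with $E_l\,l(v)l(v')=v\cdot v'$. For $t\geq0$ the {\it cavity mapping} sends $\mu$ to
\begin{equation}\label{eq:cavity}
\mu_t(dv)=\frac{e^{\sqrt t\,l(v)-t\|v\|^2/2}\,\mu(dv)}{Z_t(\mu)},
\end{equation}
where $Z_t(\mu)$ is the normalization. With independent fields, the mappings for $t$ and $t'$ compose to the mapping for $t+t'$. We let $\E$ integrate over all the randomness present. The ROSt is {\it stochastically stable}, or {\it stable} for short, if $\E\mu_t^{\otimes s}(F)=\prob(F)$ for all $t$ and $F$. Equivalently, $\mu_t$ has the law of $\mu$ up to isometry.

Call a ROSt {\it finite-valued} if the set $\{q_{ij}:i\neq j\}$ is almost surely finite. This set may be random. The support $X$ of $\mu$ is then countable and consists of atoms (see Section \ref{sec:past}).

\begin{df}\label{df:frame}
A positive frame for $X$ consists of a vector $o$ and an orthonormal set $\EE$, orthogonal to $o$, such that every $v\in X$ satisfies
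\begin{equation}\label{eq:frame}
v=o+\sum_{e\in\EE}(v\cdot e)\,e,\qquad v\cdot e\geq0,
\end{equation}
and the sets $\EE(v)=\{e\in\EE:v\cdot e>0\}$ cover $\EE$ and have bounded cardinality. Exponents for the frame are numbers $x(e)$, $e\in\EE$, such that
\begin{gather}
0<x(e)<v\cdot e\quad\text{for all $v\in X$ and $e\in\EE(v)$},\label{eq:exp1}\\
\kappa(v):=\|v\|^2-\sum_{e\in\EE}x(e)\,v\cdot e\quad\text{is constant on $X$}.\label{eq:exp2}
\end{gather}
\end{df}

An {\it increment kernel} is a measurable family $\nu=(\nu_x)_{0<x<1}$ of probability measures on $[-\infty,\infty)$ such that
\begin{equation}\label{eq:kernel}
\int e^{x\eta}\,\nu_x(d\eta)=1\ \text{ for every $x$},\qquad \sup_x\int e^{\eta}\,\nu_x(d\eta)<\infty .
\end{equation}
Given $\mu$, a frame and exponents, draw independent variables $\eta_e$ with laws $\nu_{x(e)}$. Let $\Psi_\nu\mu$ be the probability measure on $X$ with
\begin{equation}\label{eq:Psi}
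\Psi_\nu\mu(v)\ \propto\ \mu(v)\exp\sum_{e\in\EE(v)}\eta_e\,v\cdot e .
\end{equation}
The sum of these weights has finite conditional expectation, by \eqref{eq:kernel} and the bound on $|\EE(v)|$. If all the weights vanish we put $\Psi_\nu\mu=0$.

Finally, given replicas $v^1,\dots,v^n$, list the elements $e_1,\dots,e_k$ of $\bigcup_{i\le n}\EE(v^i)$ in uniformly random order. The {\it table} $\D_n$ consists of the numbers $\|o\|^2$, $x(e_j)$ and $v^i\cdot e_j$ for $i\le n$ and $j\le k$. It determines the overlaps of these replicas.

\begin{thm}\label{thm:structure}
A finite-valued ROSt is stochastically stable if and only if, on a possibly enlarged probability space, the support of its sampling measure almost surely has a positive frame with exponents, such that for every increment kernel $\nu$, almost surely $\Psi_\nu\mu\neq0$ and
\begin{equation}\label{eq:inv}
\E(\Psi_\nu\mu)^{\otimes s}(F)=\E\mu^{\otimes s}(F)\qquad\text{for all $F$}.
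\end{equation}
In that case the frame can be taken to be a function of $X$ alone, and the exponents can be chosen so that, in addition, for all $n\geq1$ and $j\le k$,
\begin{equation}\label{eq:predict}
\E\big[\,v^{n+1}\cdot e_j\,\big|\,\D_n\big]=\frac1n\Big(\sum_{i=1}^n v^i\cdot e_j-x(e_j)\Big).
\end{equation}
\end{thm}

The frame is explicit. One orders the weak closure of $X$ by norm, and removes from each vector its projection on the vectors of smaller norm. Stability forces any two of the remainders to be orthogonal or parallel.

For $\nu_x=\mathcal N(-tx/2,t)$, condition \eqref{eq:exp2} shows that $\Psi_\nu$ is the cavity mapping \eqref{eq:cavity}. This proves the ``if'' part of the theorem. A quite different kernel is $\nu_x=e^{-ax}\delta_a+(1-e^{-ax})\delta_{-\infty}$ with $a>0$. It deletes frame vectors independently, together with all the states that use them, so it changes the support. For cascades, invariance under general independent increments is classical \cite{BS}. When $X$ is orthonormal, \eqref{eq:predict} has the form of the prediction rule for Poisson--Dirichlet partitions \cite{Pit}.

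\subsection{Application to Spin Glasses}
\label{sec:spin}

Write $\zeta=\E q_{12}$. By the {\it Ghirlanda--Guerra (GG) identities} \cite{GG} we mean, as in \cite{AC}, those for the first power of the overlap only: for all $s\geq2$ and $F$,
\begin{equation}\label{eq:GG}
s\,\E\mu^{\otimes (s+1)}(F\,v^1\cdot v^{s+1})=\zeta\,\prob(F)+\sum_{i=2}^s\E\mu^{\otimes s}(F\,v^1\cdot v^i).
\end{equation}

\begin{thm}\label{thm:limits}
For the law $\prob$ of a ROSt, the following are equivalent.
\begin{enumerate}
\item $\prob$ is a limit point of the laws of $(Q^{\beta,N})$, for some Gaussian spin glass and some point of differentiability $\beta$.
\item $\prob$ is stochastically stable and satisfies \eqref{eq:GG}.
\end{enumerate}
Under 2, the spin glass can be chosen so that $Q^{1/3,N}$ converges to $\prob$ and $f(\beta)=\log2+(1-\zeta)\beta^2/2$ for $0<\beta<2/5$. Every extreme point of the set of stable laws satisfies 2.
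\end{thm}

The implication from 1 to 2 is known. Stability is \cite[Corollary 1.11]{AC}. Panchenko \cite{P-GG} showed that $N^{-1}E\G_{\beta,N}|H_N-E\G_{\beta,N}(H_N)|\to0$ at a point of differentiability, and this gives \eqref{eq:GG} by Gaussian integration by parts. Our contribution is the converse. The kernels $r_N$ that we construct have no locality or symmetry in the spins.

\begin{cor}\label{cor:spin}
For any Gaussian spin glass at a point of differentiability, every finite-valued limit point of $(Q^{\beta,N})$ has a positive frame with exponents and satisfies \eqref{eq:inv} and \eqref{eq:predict}. Conversely, let $c^1,\dots,c^n\in[0,\infty)^d$ have norm less than $1$. Then some Gaussian spin glass has, at a point of differentiability, a finite-valued limit for which $\prob(q_{ij}=c^i\cdot c^j\text{ for all }i<j\le n)>0$.
\end{cor}

The first assertion follows from the two theorems. The second is proved at the end of Section \ref{sec:real}. It shows that the coefficients in \eqref{eq:frame} need not follow any hierarchical pattern.

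\section{The Past of a Stable ROSt}
\label{sec:past}

In this section and the next, the ROSt is finite-valued and stable.

Given $\mu$, the variables $q_{12},q_{34},\dots$ are i.i.d., so $\mu^{\otimes2}(v\cdot v'\in S)=1$ for some finite set $S$. By continuity, $v\cdot v'\in S$ for all $v,v'\in X$, including $v=v'$. Let $\bar X$ be the weak closure of $X$. Taking weak limits in one variable at a time gives
\begin{equation}\label{eq:finite}
p\cdot p'\in S\qquad\text{for all }p,p'\in\bar X .
\end{equation}
Distinct points of $\bar X$ are therefore at distance bounded below. So $\bar X$ is countable and every point of $X$ is an atom.

Let $\HH'$ be the closed span of $X-X$. All points of $\bar X$ have the same projection on the orthogonal complement of $\HH'$; call it $o$. Note that
\begin{equation}\label{eq:nonconst}
\text{$v\mapsto u\cdot v$ is not constant on $X$ when $u\in\HH'\setminus\{0\}$}.
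\end{equation}
Let $\V$ be the algebraic span of $\bar X\cup\{o\}$. It has countable dimension, so a cavity field can be taken to be a linear functional on $\V$. The objects $X,\bar X,\HH',o,\V$ are the same for $\mu_t$ as for $\mu$.

For atoms $v\ne v'$, the variable $\log(\mu_1(v)/\mu_1(v'))$ is a nondegenerate Gaussian given $\mu$. So $\mu_1$, and by stability $\mu$, almost surely has distinct weights. We encode the isometry class of $\mu$ by its {\it state}: the weights in decreasing order and the Gram matrix of the atoms in that order. For each state, realize the atoms by the Gram--Schmidt procedure and fix an enumeration of $\bar X\cup\{o\}$. The enumeration can be chosen measurably, by the Lusin--Novikov theorem on Borel sets with countable sections. We call this the {\it labelling by $\mu$}. Laws and conditional laws of objects attached to $\V$ refer to such a labelling.

\subsection{The Velocity}

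The idea of attaching a past velocity to the particles of a quasi-stationary system comes from Arguin and Aizenman \cite{AA}. We use it as a linear functional on all of $\V$, not only on the atoms. Part (ii) below is close to the unified stability property of Panchenko \cite{P-unif}.

\begin{lem}\label{lem:velocity}
On an enlarged probability space there is a linear functional $\theta$ on $\V$ with the following properties. Let $l$ be a cavity field independent of $(\mu,\theta)$, and let $t\geq1$ be an integer. Then, in the labelling by $\mu_t$,
\begin{enumerate}
\item[(i)] $(\mu_t,\theta)$ has the law that $(\mu,\theta)$ has in the labelling by $\mu$;
\item[(ii)] given $(\mu_t,\theta)$, the functional $l-\sqrt t\,\theta$ is centered Gaussian with covariance $u\cdot u'$.
\end{enumerate}
\end{lem}

\begin{proof}
Apply \eqref{eq:cavity} repeatedly with $t=1$ and independent fields. The sequence of states and fields is stationary, so it extends to all times $n\in\Z$. Each step identifies the atoms before and after it, and hence identifies the spaces $\V$. Let $l_n$ be the field used from time $n-1$ to time $n$. Let $\mathcal F_n$ be generated by the states and fields up to time $n$. Given $\mathcal F_n$, and in the labelling at time $n$, the fields $l_{n+1},l_{n+2},\dots$ are independent cavity fields.

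Put $A_t=(l_0+l_{-1}+\dots+l_{-t+1})/t$. Let $\mathcal K_T$ be generated by $\mathcal F_{-T}$ and by $A_T$ in the labelling at time $-T$. For $t<T$, given $\mathcal K_T$,
\begin{equation}\label{eq:bridge}
A_t-A_T\ \text{ is centered Gaussian with covariance }\Big(\frac1t-\frac1T\Big)u\cdot u' .
\end{equation}
The weights at time $0$ depend on $l_{-T+1},\dots,l_0$ only through their sum. So the state at time $0$, and the change of labels from time $-T$ to time $0$, are $\mathcal K_T$-measurable. Hence \eqref{eq:bridge} also holds in the labelling at time $0$.

Let $p$ be the element of $\bar X\cup\{o\}$ with a given label at time $0$. By \eqref{eq:bridge}, $A_t(p)$ converges in probability to a limit $\theta(p)$, and $\prob(|A_t(p)-\theta(p)|>\delta)\le2e^{-t\delta^2/2}$. By the Borel--Cantelli lemma, almost surely $A_t$ converges pointwise on $\V$ to a linear functional $\theta$.

The limit is unchanged if finitely many fields are added or removed. Thus, for every $n$, the functional $\theta$ in the labelling at time $n$ is the same measurable function of the past up to time $n$. This gives (i), and shows that $l_1,l_2,\dots$ are independent cavity fields given $(\mu,\theta)$ at time $0$.

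It also shows that the pair $(\mu,\theta)$ at time $0$ is $\mathcal K_T$-measurable for every $T$. Let $T\to\infty$ in \eqref{eq:bridge}. Given this pair, $\sqrt t\,(A_t-\theta)$ is centered Gaussian with covariance $u\cdot u'$. Shifting time by $t$ gives (ii).
\end{proof}

\subsection{An Integration by Parts Formula}

Call an object {\it geometric} if it depends measurably on $(\mu,\theta)$, commutes with isometries, and depends on $\mu$ only through $X$. All the geometric objects used below are built by countably many operations from the enumeration of $\bar X\cup\{o\}$, so their measurability is automatic. Write $m=\int v\,\mu(dv)$.

\begin{lem}\label{lem:ibp}
Let $U$ be a geometric countable set of unit vectors of $\V$. Let $\varphi:U\times X^n\to\R$ be geometric, with $\sum_{u\in U}(1+|\theta(u)|)\,|\varphi(u,\vec v)|$ bounded by a deterministic constant. Then
\begin{equation}\label{eq:ibp}
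\E\,\mu^{\otimes n}\Big[\sum_{u\in U}\varphi(u,\vec v)\Big(\sum_{i=1}^nu\cdot v^i-n\,u\cdot m-\theta(u)\Big)\Big]=0 .
\end{equation}
\end{lem}

\begin{proof}
We compute $I=\E\sum_{u\in U}l(u)\,\mu_1^{\otimes n}(\varphi(u,\cdot))$ in two ways. The sum does not depend on the labelling.

First condition on $(\mu_1,\theta)$, which determines $U$ and $\varphi$. By Lemma \ref{lem:velocity}(ii), $l(u)$ has conditional mean $\theta(u)$, and $|l(u)|$ has conditional mean at most $1+|\theta(u)|$. So the sum is absolutely integrable, and by (i),
$$
I=\E\sum_u\theta(u)\,\mu^{\otimes n}(\varphi(u,\cdot)).
$$

Next condition on $(\mu,\theta)$, which also determines $U$ and $\varphi$. Let $m_1$ be the barycenter of $\mu_1$. Gaussian integration by parts gives, for each $u$,
$$
E_l\big[l(u)\,\mu_1^{\otimes n}(\varphi(u,\cdot))\big]
=E_l\,\mu_1^{\otimes n}\Big[\varphi(u,\vec v)\Big(\sum_{i=1}^nu\cdot v^i-n\,u\cdot m_1\Big)\Big].
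$$
Sum over $u$, take the expectation, and use (i) again.
\end{proof}

Call $U$ {\it admissible} if it is a geometric countable set of unit vectors of $\V\cap\HH'$, and the number $N_U(v)=\#\{u\in U:u\cdot v\neq0\}$ is finite for every $v\in X$. The next lemma contains all that we need from stability in order to build the frame.

\begin{lem}\label{lem:sign}
If $U$ is admissible, then almost surely every $u\in U$ satisfies
$$
\theta(u)\neq0\qquad\text{and}\qquad\theta(u)\,(u\cdot v)\geq0\ \text{ for all }v\in X .
$$
\end{lem}

\begin{proof}
By \eqref{eq:finite}, $u\cdot v$ takes finitely many values as $v$ ranges over $X$. Let $M(u)$ be the largest. Apply \eqref{eq:ibp} with $n=1$ and
$$
\varphi(u,v)=\frac{\one\{\theta(u)\le0,\ u\cdot v=M(u)>0\}}{N_U(v)\,(1+|\theta(u)|)},
$$
where $0/0=0$. Wherever $\varphi>0$, the factor $M(u)-u\cdot m-\theta(u)$ is strictly positive, by \eqref{eq:nonconst}. Hence $\varphi\equiv0$ almost surely. In other words, $\theta(u)\le0$ implies $u\cdot v\le0$ on $X$.

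The same argument for $-U$ shows that $\theta(u)\geq0$ implies $u\cdot v\geq0$ on $X$. If $\theta(u)=0$, then $u\cdot v=0$ on $X$, which contradicts \eqref{eq:nonconst}.
\end{proof}

\section{The Structure of Finite-Valued Stable ROSt's}
\label{sec:structure}

\subsection{The Positive Frame}

Chevalier and Hrushovski \cite{CH} showed, in a model-theoretic setting, that the weak closure splits a family of vectors with finitely many inner products into asymptotically orthogonal layers. The first step below is an elementary form of their idea. The second step uses stability to make the layers exactly orthogonal. If two vectors of a layer were oblique, their plane would contain a direction of zero velocity, and Lemma \ref{lem:sign} forbids this.

\begin{prop}\label{prop:frame}
Almost surely $X$ has a positive frame $(o,\EE)$, determined by $X$, with $\EE\subset\V$. The numbers $x(e)=\theta(e)$ satisfy \eqref{eq:exp1} and \eqref{eq:predict}.
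\end{prop}

\begin{proof}
The norm takes finitely many values on $\bar X$. Let $\bar X_k$ be the set of points of $\bar X$ whose norm is among the $k$ smallest of these values. Thus $\bar X_0=\emptyset$, and $\bar X_k=\bar X$ for large $k$. Let $\HH_k$ be the closed span of $\bar X_k-o$, with $\HH_0=\{0\}$, and let $P_k$ be the projection on $\HH_k$. We prove the following by induction on $k$.

\medskip
\noindent$(*)_k$ Almost surely $\HH_k$ has an orthonormal basis $\EE_k\subset\V$, determined by $X$, such that $\{p\cdot e:p\in\bar X,\ e\in\EE_k\}$ is a finite subset of $[0,\infty)$.
\medskip

For $k=0$ take $\EE_0=\emptyset$. Assume $(*)_k$. The nonzero numbers $p\cdot e$ are bounded below and $\|p\|\le1$. So each $p\in\bar X$ has a bounded number of nonzero coordinates in $\EE_k$. It follows that $P_kp\in\V$, and that $P_kp\cdot P_kp'$ ranges over a finite set. Put
$$
y_p=p-o-P_kp,\qquad Y=\{p\in\bar X_{k+1}:y_p\neq0\}.
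$$
The vectors $y_p$, $p\in Y$, lie in $\V\cap\HH'$, and their closed span is $\HH_{k+1}\ominus\HH_k$. For $p,p'\in\bar X$,
\begin{equation}\label{eq:yy}
y_p\cdot y_{p'}=y_p\cdot p'=p\cdot p'-\|o\|^2-P_kp\cdot P_kp',
\end{equation}
and these numbers range over a finite set.

{\it Step 1: each $p'\in\bar X$ is orthogonal to $y_p$ for all but finitely many $p\in Y$.}
Suppose not. By \eqref{eq:yy} and weak compactness, there are distinct $p_n\in Y$, converging weakly to some $p\in\bar X$, with $|y_{p_n}\cdot p'|$ bounded below. All the $p_n$ lie in $\bar X_{k+1}\setminus\bar X_k$, so they have the same norm. If $p$ had that norm too, the convergence would be strong. This is impossible because the points of $\bar X$ are uniformly separated. So $p$ has smaller norm, $p\in\bar X_k$, and $y_p=0$. But then $y_{p_n}\cdot p'\to y_p\cdot p'=0$, a contradiction.

In particular the set $\{y_p/\|y_p\|:p\in Y\}$ is admissible. For $p\in Y$ we have $y_p\cdot p=\|y_p\|^2>0$, so $y_p\cdot v>0$ for some $v\in X$. Lemma \ref{lem:sign}, followed by weak limits, gives
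\begin{equation}\label{eq:ypos}
\theta(y_p)>0\qquad\text{and}\qquad y_p\cdot p'\geq0\quad\text{for all }p\in Y,\ p'\in\bar X .
\end{equation}

{\it Step 2: any two of the vectors $y_p$, $p\in Y$, are orthogonal or parallel.}
For each pair $p,p'\in Y$ for which this fails, the vector
$$
u_{p,p'}=\theta(y_{p'})\,y_p-\theta(y_p)\,y_{p'}
$$
is nonzero by \eqref{eq:ypos}, and $\theta(u_{p,p'})=0$. Let $U$ be the set of these vectors, normalized. It is geometric.

An atom that is not orthogonal to $u_{p,p'}$ is not orthogonal to at least one of $y_p$ and $y_{p'}$. For a given atom, Step 1 leaves finitely many choices for that member of the pair. Step 1 and \eqref{eq:yy} then leave finitely many choices for the other member. So $U$ is admissible. Since $\theta$ vanishes on $U$, Lemma \ref{lem:sign} shows that $U$ is almost surely empty.

By \eqref{eq:ypos}, parallel vectors $y_p$ point in the same direction. So $\EE_{k+1}=\EE_k\cup\{y_p/\|y_p\|:p\in Y\}$ is an orthonormal basis of $\HH_{k+1}$, and $(*)_{k+1}$ follows from \eqref{eq:yy} and \eqref{eq:ypos}.

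For large $k$ we have $\HH_k=\HH'$. Then $(o,\EE)$ with $\EE=\EE_k$ is a positive frame; the sets $\EE(v)$ cover $\EE$ by \eqref{eq:nonconst}. Also $x(e)=\theta(e)>0$ by \eqref{eq:ypos}. For the upper bound in \eqref{eq:exp1}, apply \eqref{eq:ibp} with $n=1$, $U=\EE$ and
$$
\varphi(e,v)=\frac{\one\{0<v\cdot e\le x(e)\}}{|\EE(v)|\,(1+x(e))}.
$$
Wherever $\varphi>0$, the factor $v\cdot e-e\cdot m-x(e)$ is strictly negative, because $e\cdot m>0$. So $\varphi\equiv0$ almost surely.

Finally, let $g$ be a bounded measurable function of the table. Let $\varphi(e,\vec v)$ be the average of $g(\D_n)\one\{j\le k,\ e_j=e\}$ over the random order. Then $\sum_e(1+x(e))|\varphi(e,\vec v)|\le2\|g\|_\infty$. With this choice, \eqref{eq:ibp} is \eqref{eq:predict} tested against $g$.
\end{proof}

\subsection{Invariance under General Increments}

Over a long time $t$, a frame vector used by a typical state has received an increment close to $t\,x(e)$. By \eqref{eq:kernel}, adding $\eta_e$ hardly changes the probability density of such an increment. We turn this observation into a coupling.

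\begin{prop}\label{prop:inv}
Take the frame and the numbers $x(e)$ of Proposition \ref{prop:frame}. For every increment kernel $\nu$, almost surely $\Psi_\nu\mu\neq0$. For every $s$, the table of $s$ replicas has the same law under $\E(\Psi_\nu\mu)^{\otimes s}$ as under $\E\mu^{\otimes s}$.
\end{prop}

\begin{proof}
Fix an integer $t\geq1$ and condition on $(\mu,\theta)$. The variables $b_e=\sqrt t\,l(e)$ are independent with law $\mathcal N(0,t)$. By \eqref{eq:frame},
\begin{equation}\label{eq:mub}
\mu_t(v)\ \propto\ \mu(v)\,e^{-t\|v\|^2/2}\exp\sum_{e\in\EE(v)}b_e\,v\cdot e .
\end{equation}
Let the $b'_e$ be independent with laws $\mathcal N(0,t)*\nu_{x(e)}$. Define $\mu_t'$ by \eqref{eq:mub} with $b'$ in place of $b$, and put $\mu'_t=0$ if all weights vanish. Then $\mu'_t$ has the law of $\Psi_\nu\mu_t$. By Lemma \ref{lem:velocity}(i), tables sampled from $\mu_t$ and $\mu'_t$ have the same laws as tables sampled from $\mu$ and $\Psi_\nu\mu$ respectively. So it suffices to couple $\mu_t$ and $\mu'_t$ in such a way that their total variation distance tends to $0$ in probability as $t\to\infty$.

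On $\R$, the law of $b'_e$ has density $R_{t,x(e)}$ with respect to the law of $b_e$, where
$$
R_{t,x}(b)=\int_\R\exp\Big(\frac{b\eta}t-\frac{\eta^2}{2t}\Big)\nu_x(d\eta).
$$
When $0\le b/t\le1$ the integrand is at most $1+e^\eta$. By dominated convergence and \eqref{eq:kernel},
\begin{equation}\label{eq:R}
R_{t,x}(b_t)\to1\qquad\text{whenever }b_t/t\to x\in(0,1).
\end{equation}
Couple $b_e$ and $b'_e$ maximally, independently for different $e$. Given $b_e$, they agree with probability $1\wedge R_{t,x(e)}(b_e)$. Given a finite value of $b'_e$, they agree with probability $1\wedge R_{t,x(e)}(b'_e)^{-1}$. Let $G$ be the set of atoms $v$ such that $b_e=b'_e$ for all $e\in\EE(v)$.

Let $(z_e)$ be standard Gaussian variables independent of everything else. Conditioning on $b$, and then using both parts of Lemma \ref{lem:velocity}, we get
\begin{align*}
\E\mu_t(G)&=\E\mu_t\Big(\prod_{e\in\EE(v)}1\wedge R_{t,x(e)}(b_e)\Big)\\
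&=\E\mu\Big(\prod_{e\in\EE(v)}1\wedge R_{t,x(e)}\big(t\,x(e)+\sqrt t\,z_e\big)\Big).
\end{align*}
The products are finite, so $\E\mu_t(G)\to1$ by \eqref{eq:R}. In particular
$$
\prob(\Psi_\nu\mu\neq0)=\prob(\mu'_t\neq0)\geq\prob(G\neq\emptyset)\to1 ,
$$
so $\Psi_\nu\mu\ne0$ almost surely.

Next condition on $b'$. The resulting expression for $\E\mu_t'(G)$ involves only the law of $b'$. We may therefore write $b'_e$ as a Gaussian increment plus $\eta_e$, and apply Lemma \ref{lem:velocity} to the Gaussian part. This gives
$$
\E\mu'_t(G)=\E(\Psi_\nu\mu)\Big(\prod_{e\in\EE(v)}1\wedge R_{t,x(e)}\big(t\,x(e)+\sqrt t\,z_e+\eta_e\big)^{-1}\Big).
$$
If $v$ has positive mass under $\Psi_\nu\mu$, then $\eta_e$ is finite for $e\in\EE(v)$. So $\E\mu'_t(G)\to1$ by \eqref{eq:R}.

On $G$ the measures $\mu_t$ and $\mu'_t$ are proportional. Their total variation distance is thus at most $\mu_t(G^c)+\mu'_t(G^c)$, which tends to $0$ in probability.
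\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
The ``if'' part was proved after the statement. Propositions \ref{prop:frame} and \ref{prop:inv} give all of the converse except \eqref{eq:exp2}, which neither of them used.

Take $\nu_x=\mathcal N(-x/2,1)$, realized as $\eta_e=l(e)-x(e)/2$. Then $\mu_1$ is proportional to $e^{-\kappa/2}\,\Psi_\nu\mu$. The function $\kappa$ is bounded, and $\kappa(v)$ can be read from the table of $v$. By Proposition \ref{prop:inv}, the images of $\Psi_\nu\mu$ and of $\mu$ under $\kappa$ are random measures with the same law. Together with Lemma \ref{lem:velocity}(i), this gives
$$
\E\mu(\kappa)=\E\mu_1(\kappa)=\E\,\frac{\mu(\kappa\,e^{-\kappa/2})}{\mu(e^{-\kappa/2})}.
$$
The last ratio is strictly smaller than $\mu(\kappa)$ unless $\kappa$ is constant on $X$. Hence $\kappa$ is almost surely constant on $X$.
\end{proof}

\section{From Stochastically Stable ROSt's to Spin Glasses}
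\label{sec:real}

We now drop the finiteness assumption and prove Theorem \ref{thm:limits}. We first reach $\prob$ by applying the cavity mapping, with $t$ of order $N$, to deterministic measures. We then replace these measures by $2^N$ points.

\subsection{Extreme Stable Laws}

The stable laws form a compact convex set \cite[Corollary 4.1]{AC}. By Choquet's theorem, each is a mixture of extreme ones. The proof of (iii) below is the usual derivation of the GG identities from convexity \cite{GG,P-GG}, with $t$ in the role of the volume.

\begin{lem}\label{lem:extreme}
Let $\prob$ be an extreme stable law, and put $h_t(\mu)=E_l\,\mu_t^{\otimes s}(F)$. Then:
\begin{enumerate}
\item[(i)] $h_t\to\prob(F)$ in $L^1(\prob)$ as $t\to\infty$;
\item[(ii)] $t^{-1}\log Z_t(\mu)\to-\zeta/2$ in $L^1$ as $t\to\infty$;
\item[(iii)] $\prob$ satisfies \eqref{eq:GG}.
\end{enumerate}
\end{lem}

\begin{proof}
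Put $\lambda=\sqrt t$, $\psi(\lambda)=\log Z_{\lambda^2}(\mu)$ and $D(v)=l(v)-\lambda\|v\|^2$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
Z_t(\mu)\geq\exp\big(\sqrt t\,l(m)-t/2\big).
\end{equation}
This bound and Gaussian moments justify the differentiations under the expectation below. We have
$$
\psi'=\mu_t(D),\qquad \psi''=\Var_{\mu_t}(D)-\mu_t(\|v\|^2),\qquad E_l\psi'=-\lambda\,E_l\mu_t^{\otimes2}(v^1\cdot v^2),
$$
the last by integration by parts. By stability $\E\psi=-\zeta\lambda^2/2$. Hence
\begin{equation}\label{eq:thermal}
\E\Var_{\mu_t}(D)=\E\mu(\|v\|^2)-\zeta\le1 .
\end{equation}

(i) We have $|\partial_\lambda\mu_t^{\otimes s}(F)|\le s\|F\|_\infty\Var_{\mu_t}(D)^{1/2}$. So by \eqref{eq:thermal},
$$
\|h_{t+u}-h_t\|_1\le s\|F\|_\infty(\sqrt{t+u}-\sqrt t\,).
$$
The cavity mappings form a Markov semigroup on isometry classes of measures. It preserves $\prob$, so it contracts $L^1(\prob)$. Therefore, for every $T$,
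$$
\limsup_{t\to\infty}\|h_t-\prob(F)\|_1
=\limsup_{t\to\infty}\Big\|\frac1T\int_0^Th_{t+u}\,du-\prob(F)\Big\|_1
\le\Big\|\frac1T\int_0^Th_u\,du-\prob(F)\Big\|_1 .
$$
An extreme invariant law is ergodic. So the right side tends to $0$ as $T\to\infty$, by the mean ergodic theorem.

(ii) With $F=v^1\cdot v^2$ we have $E_l\log Z_t(\mu)=-\frac12\int_0^th_u\,du$. Given $\mu$, the variance of $\log Z_t(\mu)$ is at most $t$, by the Gaussian Poincar\'e inequality. So (ii) follows from (i).

(iii) Since $\psi''\geq-1$, the function $a\mapsto\psi(a\lambda)/\lambda^2+a^2/2$ is convex. By (ii), for each $a>0$ it converges in $L^1$ to $(1-\zeta)a^2/2$. Bounding its derivative at $a=1$ between difference quotients gives $\psi'(\lambda)/\lambda\to-\zeta$ in $L^1$. With \eqref{eq:thermal}, we get $\E\mu_t|D/\lambda+\zeta|\to0$. Integration by parts gives
$$
\E\mu_t^{\otimes s}\big(F\,D(v^1)/\lambda\big)=\E\mu_t^{\otimes(s+1)}\Big[F\Big(\sum_{i=2}^sv^1\cdot v^i-s\,v^1\cdot v^{s+1}\Big)\Big].
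$$
By stability the right side does not depend on $t$. The left side tends to $-\zeta\,\prob(F)$. This is \eqref{eq:GG}.
\end{proof}

Let $\prob=\int\prob_\alpha\,\pi(d\alpha)$ be a mixture of extreme stable laws with mean overlaps $\zeta_\alpha$. By (iii), $\prob$ satisfies \eqref{eq:GG} if and only if $\int\zeta_\alpha\prob_\alpha(F)\,d\pi=\zeta\,\prob(F)$ for all $F$. Taking $F=v^1\cdot v^2$, we see that
\begin{equation}\label{eq:samezeta}
\prob\text{ satisfies \eqref{eq:GG}}\iff\zeta_\alpha=\zeta\ \text{ for $\pi$-almost all $\alpha$}.
\end{equation}

\subsection{The Construction}

Twice below we have random objects, indexed by $N$, for which countably many quantities converge in probability. For each $N$ we can then pick one realization, in such a way that all these quantities converge. Countably many $F$ suffice, since polynomials determine convergence of ROSt's.

\begin{lem}\label{lem:start}
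Let $\prob$ be stable and satisfy \eqref{eq:GG}. There are deterministic $\rho^N\in\M(\B)$ such that, for all $F$ and all rational $\beta>0$,
\begin{equation}\label{eq:start}
E_l\,(\rho^N_{N/9})^{\otimes s}(F)\to\prob(F),\qquad \frac1NE_l\log Z_{\beta^2N}(\rho^N)\to-\frac{\zeta\beta^2}2 .
\end{equation}
\end{lem}

\begin{proof}
For a given $\zeta$, the set of laws for which such a sequence exists is closed, by a diagonal argument. By \eqref{eq:samezeta} we may therefore assume that $\prob=\sum_{j\le M}\pi_j\prob_j$, where $\pi_j>0$ and the $\prob_j$ are extreme with mean overlap $\zeta$.

Draw independent sampling measures $\mu^j$ of the $\prob_j$ and place them in orthogonal subspaces. Take orthonormal vectors $u_j$ orthogonal to all these subspaces. Put $\epsilon=N^{-1/2}$, and let $\tilde\mu^j$ be the image of $\mu^j$ under $v\mapsto\sqrt{1-\epsilon}\,v+\sqrt\epsilon\,u_j$. Put $t=N/9$ and $t'=(1-\epsilon)t$. Then $\tilde\mu^j_t$ is the image of $\mu^j_{t'}$ under the same map, and
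$$
L_j:=\log Z_t(\tilde\mu^j)=\log Z_{t'}(\mu^j)+\sqrt{\epsilon t}\;l(u_j)-\epsilon t/2 .
$$
By Lemma \ref{lem:extreme}(ii), $L_j/t\to-\zeta/2$ in $L^1$ for every $j$.

We choose weights so that block $j$ dominates with probability $\pi_j$. Given the $\mu^j$, consider
$$
\Gamma(a)=E_l\max_j(L_j+a_j)-\sum_j\pi_ja_j,\qquad a\in\R^M .
$$
This function is convex. It is differentiable, because ties have probability zero. It does not change when a constant is added to all the $a_j$, and
$$
\Gamma(a)\geq\min_jE_lL_j+(\min_j\pi_j)(\max_ja_j-\min_ja_j).
$$
So we can choose measurably a minimizer with $\sum_je^{a_j}=1$. Comparing with $\Gamma(0)=E_l\max_jL_j$ shows that $a_j/N\to0$ in probability. Let $J$ be the index that maximizes $L_j+a_j$. The equation $\nabla\Gamma(a)=0$ says that $J=j$ with conditional probability $\pi_j$.

Put $\rho^N=\sum_je^{a_j}\tilde\mu^j$. The second limit in \eqref{eq:start} holds in probability, by Lemma \ref{lem:extreme}(ii) and because $a_j/N\to0$.

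For the first limit, note that $\rho^N_t$ is the mixture of the $\tilde\mu^j_t$ with weights proportional to $e^{L_j+a_j}$. The $l(u_j)$ are independent of the other terms. So for $j\neq k$ and fixed $C$,
\begin{equation}\label{eq:gap}
\prob\big(|L_j+a_j-L_k-a_k|\le C\big)\le C/\sqrt{\epsilon t}\to0 .
\end{equation}
Thus the mass of block $J$ tends to $1$ in probability, and
\begin{equation}\label{eq:winner}
E_l\,(\rho^N_t)^{\otimes s}(F)=\sum_jE_l\big[\one\{J=j\}\,(\mu^j_{t'})^{\otimes s}(F)\big]+o(1)\qquad\text{in }L^1 .
\end{equation}

It remains to check that being selected does not bias a block. Fix $T$, and obtain $\mu^j_{t'}$ in two independent steps, of lengths $t'-T$ and $T$. By stability, the contribution of the second step to $L_j$ has a law that does not depend on $N$. Define $J'$ like $J$, but without these contributions. By \eqref{eq:gap}, $\prob(J\neq J')\to0$. Integrating over the second step, we may replace the sum in \eqref{eq:winner} by
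$$
\sum_jE_l\big[\one\{J'=j\}\,h_T(\mu^j_{t'-T})\big].
$$
By stability, $\E|h_T(\mu^j_{t'-T})-\prob_j(F)|=\|h_T-\prob_j(F)\|_{L^1(\prob_j)}$. This tends to $0$ as $T\to\infty$, by Lemma \ref{lem:extreme}(i). Letting $N\to\infty$ and then $T\to\infty$ shows that \eqref{eq:winner} converges in $L^1$ to $\sum_j\pi_j\prob_j(F)$. Now pick a realization of $\rho^N$ for each $N$.
\end{proof}

\begin{lem}\label{lem:discrete}
For any sequence $\rho^N\in\M(\B)$ there is a Gaussian spin glass such that, for all $F$ and all rational $\beta\in(0,2/5)$,
\begin{gather*}
E\,\G_{\beta,N}^{\otimes s}(F)-E_l\,(\rho^N_{\beta^2N})^{\otimes s}(F)\to0,\\
\frac1NE\log Z_N(\beta)-\frac1NE_l\log Z_{\beta^2N}(\rho^N)\to\log2+\frac{\beta^2}2 .
\end{gather*}
\end{lem}

\begin{proof}
Write $\rho=\rho^N$, $n=2^N$ and $t=\beta^2N$. For $\sigma\in\{-1,+1\}^N$, draw independent vectors $v(\sigma)$ with law $\rho$ and independent standard Gaussians $z_\sigma$. Put
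$$
H_N(\sigma)=\sqrt N\Big(l(v(\sigma))+\sqrt{1-\|v(\sigma)\|^2}\;z_\sigma\Big).
$$
Given the vectors, this is a Gaussian spin glass with $r_N(\sigma,\sigma')=v(\sigma)\cdot v(\sigma')$ for $\sigma\neq\sigma'$.

Let $w_\sigma=e^{\beta H_N(\sigma)-t/2}/Z_t(\rho)$. Given $l$, the pairs $(v(\sigma),w_\sigma)$ are i.i.d., and $\E[w_\sigma g(v(\sigma))\,|\,l]=\rho_t(g)$ for bounded $g$. Put $V=\E[w_\sigma^2\,|\,l]\geq1$. By \eqref{eq:jensen}, $\E Z_t(\rho)^{-2}\le e^{3t}$. Also $\E e^{2\beta H_N(\sigma)-t}=e^t$. The Cauchy--Schwarz inequality gives $\E\sqrt V\le e^{2t}$. Since $4\beta^2<\log2$, it follows that $V/n\to0$ in probability.

Average the quantity $w_{\sigma^1}\cdots w_{\sigma^s}F(v(\sigma^1),\dots,v(\sigma^s))$ over all $s$-tuples of distinct configurations. Given $l$, this average has mean $\rho_t^{\otimes s}(F)$. A fraction $O(n^{-j})$ of the pairs of tuples share exactly $j$ configurations. For $j\geq1$, the covariance of the two terms is then at most $2\|F\|_\infty^2V^j$ in absolute value. So the conditional variance of the average is $O(\sum_{j=1}^s(V/n)^j)$, which tends to $0$ in probability.

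In the same way $n^{-1}\sum_\sigma w_\sigma\to1$ in probability. Moreover $n^{-2}\sum_\sigma w_\sigma^2$ has conditional mean $V/n$, so tuples with a repeated configuration have vanishing Gibbs mass. Therefore, in probability,
$$
\G_{\beta,N}^{\otimes s}(F)-\rho_t^{\otimes s}(F)\to0,\qquad
\log Z_N(\beta)-\log Z_t(\rho)-\log n-t/2\to0 .
$$

Now take expectations given the vectors $v(\sigma)$. For the first limit this is allowed because the terms are bounded. For the second, $\log Z_N(\beta)$ and $\log Z_t(\rho)$ both have conditional variance at most $t$, so they are within $o(N)$ of their conditional means in probability. Thus the limits of the lemma hold in probability over the vectors. Pick a realization of the vectors for each $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}]
The implication from 1 to 2 was recalled in Section \ref{sec:spin}. Assume 2, and apply Lemma \ref{lem:discrete} to the measures of Lemma \ref{lem:start}. Then $Q^{1/3,N}$ converges to $\prob$, and
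$$
\frac1NE\log Z_N(\beta)\to\log2+(1-\zeta)\beta^2/2
$$
for rational $\beta\in(0,2/5)$. By convexity this holds on the whole interval. So $1/3$ is a point of differentiability. The last assertion of the theorem is Lemma \ref{lem:extreme}(iii).
\end{proof}

We end with a family of examples. It extends those of \cite[Section 4]{AC}, and like them it rests on the quasi-stationarity of Poisson processes with exponential intensity \cite{RA}.

Let $c^1,\dots,c^n$ be distinct vectors of $[0,\infty)^d$ with norm at most $1$. Let $x_1,\dots,x_d>0$ be such that $x_j<c^i_j$ whenever $c^i_j>0$, and such that $\|c^i\|^2-\sum_jx_jc^i_j$ does not depend on $i$. Take orthonormal vectors $e_{j,a}$ for $j\le d$ and $a\in\N$. Take independent Poisson processes $(\xi_{j,a})_{a\in\N}$ on $\R$ with intensities $e^{-x_j\xi}\,d\xi$. For each $i$, and each choice of $a_j\in\N$ for the indices $j$ with $c^i_j>0$, place an atom
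$$
\text{at }\ \sum_jc^i_j\,e_{j,a_j}\qquad\text{with weight proportional to }\ \exp\sum_jc^i_j\,\xi_{j,a_j}.
$$
The total weight is finite because $x_j<c^i_j$ whenever $c^i_j>0$. Up to a common factor, the cavity mapping replaces $\xi_{j,a}$ by $\xi_{j,a}+\sqrt t\,l(e_{j,a})-tx_j/2$. By the displacement theorem, the new points form independent Poisson processes with the same intensities. Relabelling them is an isometry of the support. So this ROSt is finite-valued and stable.

\begin{proof}[Proof of the second assertion of Corollary \ref{cor:spin}]
Give each $c^i$ a new coordinate of its own, equal to $\gamma_i=(1-\|c^i\|^2)^{1/2}$. The vectors become distinct unit vectors, and $c^i\cdot c^j$ is unchanged for $i\neq j$. Fix $0<\delta<\min_i\gamma_i^2$. Give the old coordinates a common exponent $x$, and give the $i$-th new coordinate the exponent $(\delta-x\sum_{j\le d}c^i_j)/\gamma_i$. For small $x>0$ the conditions of the example hold.

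We obtain a stable ROSt whose support is isometric to a fixed set. This set has finitely many inner products, and it contains atoms with mutual overlaps $c^i\cdot c^j$, namely those with all $a_j=1$. Almost every extreme component of the law has the same support up to isometry. By Theorem \ref{thm:limits}, such a component is the limit of a Gaussian spin glass at a point of differentiability.
\end{proof}

\end{document}```
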